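\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nm}[1]{\Vert #1\Vert}

\begin{document}
\title{Output Regulation of Non-Resonant Linear Stochastic Systems by Constant Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mellone and Scarciotti that the approximate full-information output regulation problem is solvable for a single-input single-output linear stochastic system which is non-resonant with a marginally stable exosystem. Non-resonance, as they define it, forces a non-zero feedthrough and makes the feedback that zeroes the tracking error stabilising. The theorem therefore holds with constant gains and zero error, and its proof needs no regulator equations, noise estimator or discretisation. Three complementary results are given. Their solvability criterion for the ideal problem is shown to fail for almost sure boundedness and to hold for boundedness of a small moment. Systems of positive relative degree, with stable zero dynamics and no control in the diffusion, are approximately regulated in a small moment. Finally, a variant of their output-feedback theorem is proved, assuming closed-loop stability and convergence of the observer.
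\end{abstract}

\section{Introduction}
Output regulation asks for a controller that stabilises a plant and makes its output follow a reference despite disturbances, both signals being produced by a known autonomous system, the exosystem. The linear deterministic theory is due to Davison, Francis and Wonham \cite{Davison,Francis,FW}, and a nonlinear theory was developed in \cite{IB}. Randomness has been considered in several forms, \emph{e.g.} random sampling times in \cite{Basu} and additive noise in \cite{LiWeiss}.

For It\^o systems in which the state, the control and the exogenous signal all enter the diffusion, the problem has been studied by Mellone and Scarciotti \cite{MS}, following \cite{S18} and \cite{MS19}. They first treat an \emph{ideal} problem, in which the controller may read the Brownian motion. This prepares the result that we take as their main theorem, \cite[Theorem~2]{MS}: under marginal stability of the exosystem, stabilisability, non-resonance and persistent excitation by the noise, a full-information controller which does not read the Brownian motion achieves an arbitrarily small steady-state error. An output-feedback counterpart is then obtained along the same lines. The proof in \cite{MS}, the only one known to us, solves stochastic regulator equations, estimates the Brownian increments from samples, feeds the estimates to a hybrid copy of those equations and lets the sampling period vanish.

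The purpose of this paper is to show that all these steps can be omitted. Non-resonance can only hold if the control appears directly in the tracking error. The equation ``error equals zero'' can then be solved for the control, and the resulting closed loop is the very system that non-resonance assumes to be stable. Zeroing the output by feedback is a classical idea, see \cite{Isidori}, and stochastic zero dynamics have been studied in \cite{MS20} and \cite{MS22}. The same elimination of the control is performed in \cite{MS}, but on the regulator equations. Our observation is that performing it on the plant proves the whole theorem.

The contributions are the following, our three theorems being numbered as their counterparts in \cite{MS}. 1)~Theorem~\ref{th:main} proves \cite[Theorem~2]{MS} in full, with zero error and without the excitation hypothesis. Its proof uses only the definitions and the elementary Lemma~\ref{le:nr}. 2)~The necessity part of \cite[Theorem~1]{MS} is false for the notion of boundedness adopted there. Theorem~\ref{th:ideal} proves the equivalence for a weaker notion. 3)~Proposition~\ref{pr:r} treats positive relative degree, which the hypotheses of \cite[Theorem~2]{MS} turn out to exclude. It assumes stable zero dynamics and no control in the diffusion, and it bounds a small moment of the error. 4)~Theorem~\ref{th:of} reduces output feedback to an assumption on the observer. It is a variant of \cite[Theorem~3]{MS}, and the differences are listed in Remark~\ref{re:of}.

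Section~\ref{se:pre} fixes the setting. Section~\ref{se:ideal} deals with the ideal problem and is not needed for the main theorem, which is proved in Section~\ref{se:main}. Section~\ref{se:of} concerns output feedback, Section~\ref{se:ex} revisits the circuit of \cite{MS} and Section~\ref{se:con} concludes.

\textbf{Notation.} We write $\nm{\cdot}$ for the Euclidean norm and the induced matrix norm, $\otimes$ for the Kronecker product and $E$ for expectation. For a column vector $a$ we set $a^\dagger=a^\top/\nm{a}^2$, with $0^\dagger=0$. The process $\W_t$ is a standard scalar Brownian motion for a filtration satisfying the usual conditions. All processes are progressively measurable and stochastic integrals are It\^o integrals. The value of the constant $\kappa$ may change from line to line.

\section{Preliminaries}\label{se:pre}
The plant and the exosystem are
\begin{equation}\label{eq:sys}
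\begin{aligned}
dx_t&=(Ax_t+Bu_t+P\omega)dt\\
&\qquad+(Fx_t+Gu_t+R\omega)d\W_t,\\
e_t&=Cx_t+Du_t+Q\omega,\qquad \dot\omega=S\omega,
\end{aligned}
\end{equation}
with state $x_t\in\R^n$, control $u_t\in\R$, tracking error $e_t\in\R$ and exogenous signal $\omega(t)\in\R^\nu$. The matrices are constant and the initial conditions $x_0$, $\omega_0$ are deterministic. Full-information regulators have the form
\begin{equation}\label{eq:reg}
u_t=Kx_t+\Gamma_t\omega .
\end{equation}
The fundamental matrix of a pair $(A,F)$ is the solution of $d\Phi_t=(Adt+Fd\W_t)\Phi_t$, $\Phi_0=I$. We call the pair \emph{stable} if $\Phi_t\to0$ almost surely. By continuity $\sup_t\nm{\Phi_t}$ is then almost surely finite, so this is the almost sure asymptotic stability used in \cite{MS}.

\begin{assumption}\label{as:S}
The matrix $S$ is diagonalisable over $\mathbb{C}$ and its eigenvalues have zero real part.
\end{assumption}

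\begin{assumption}\label{as:stab}
The pair $(A+BK,F+GK)$ is stable for some $K$.
\end{assumption}

\begin{definition}\label{de:b}
A process $a_t$ is \emph{bounded} if $\sup_t\nm{a_t}$ is almost surely smaller than a deterministic constant. It is \emph{moment bounded} if, for some $p>0$,
\[
\sup_{k\ge0}E\Big[\sup_{k\le t\le k+1}\nm{a_t}^p\Big]<\infty .
\]
\end{definition}

The first notion is that of \cite{MS}. Both are preserved by sums and by products with bounded deterministic matrices, such as $e^{\pm St}$ under Assumption~\ref{as:S}.

We next recall non-resonance from \cite[Definition~3, Remark~4]{MS}. If $D\ne0$, the relative degree is $r=0$ and
\begin{equation}\label{eq:pi0}
A_\pi=A-BD^{-1}C,\qquad F_\pi=F-GD^{-1}C .
\end{equation}
If $D=0$, the relative degree is $r\ge1$ when $CA^kB$, $CA^kG$, $CA^kF$ and $CA^kR$ vanish for $0\le k\le r-2$, while $c=CA^{r-1}$ satisfies $cB\ne0$ or $cG\ne0$. In this case \cite{MS} takes $G=0$ and sets
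\begin{equation}\label{eq:pir}
A_\pi=\Big(I-\frac{Bc}{cB}\Big)A,\qquad F_\pi=\Big(I-\frac{Bc}{cB}\Big)F .
\end{equation}
The only other case considered there, $B=0$, is left to analogy, \emph{i.e.} $G$ takes the place of $B$ in \eqref{eq:pir}. Let $\widehat\Phi_t$ be the fundamental matrix of $(A_\pi,F_\pi)$.

\begin{definition}\label{de:nr}
The plant and the exosystem are \emph{non-resonant} if, almost surely, $e^{-S^\top t}\otimes\widehat\Phi_t\to0$ at an exponential rate.
\end{definition}

\begin{assumption}\label{as:nr}
The plant and the exosystem are non-resonant.
\end{assumption}

\section{Ideal Full-Information Problem}\label{se:ideal}
In this section $\Gamma_t$ may depend on the Brownian motion, but not on $(x_0,\omega_0)$.

\begin{problem}\label{pb:ideal}
(Ideal Full-Information Problem). Find a regulator \eqref{eq:reg} with the following properties.

\textbf{(S)} With $\omega\equiv0$ the closed loop is almost surely asymptotically stable.

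\textbf{(R$_I$)} For every $(x_0,\omega_0)$, $e_t\to0$ almost surely.
\end{problem}

According to \cite[Theorem~1]{MS}, under Assumptions~\ref{as:S} and~\ref{as:stab} there is a bounded regulator solving this problem if and only if the regulator equations
\begin{equation}\label{eq:re}
\begin{aligned}
d\Pi_t&=(A\Pi_t-\Pi_tS+P+B\Lambda_t)dt\\
&\qquad+(F\Pi_t+R+G\Lambda_t)d\W_t,\\
0&=\lim_{t\to\infty}(C\Pi_t+Q+D\Lambda_t)\quad\text{almost surely}
\end{aligned}
\end{equation}
have a bounded solution. The ``only if'' part does not hold.

\begin{example}\label{ex:ou}
Let $n=\nu=1$, $S=0$ and
\[
dx_t=(-x_t+u_t)dt+\omega\,d\W_t,\qquad e_t=u_t-\omega .
\]
Assumptions~\ref{as:S}--\ref{as:nr} hold, and $K=0$, $\Gamma_t=1$ solve Problem~\ref{pb:ideal} with a constant control. However, \eqref{eq:re} gives
\[
\W_1-\W_0=\Pi_1-\Pi_0+\int_0^1(\Pi_t-\Lambda_t)dt .
\]
The left-hand side is a standard Gaussian variable, so $\Pi_t$ and $\Lambda_t$ cannot both be bounded.
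\end{example}

The equivalence is restored by moment boundedness. We need a preliminary result. Its first part, with the argument given here, is due to Khasminskii \cite[Chapter~6]{Kh}, see also \cite{AOP}. An input-to-state estimate for moments of order at least two, related to the second part, is \cite[Theorem~5]{Mold}.

\begin{lemma}\label{le:mom}
Let $\Phi_t$ be the fundamental matrix of a pair $(A,F)$.

(i) If the pair is stable, then $E[\sup_t\nm{\Phi_t}^p]<\infty$ and $E\nm{\Phi_t}^p\to0$ for all small $p>0$. Conversely, the pair is stable if there are $p\in(0,1]$, $T>0$ and $\theta<1$ such that $E\nm{\Phi_Tx}^p\le\theta\nm{x}^p$ for all $x$.

(ii) If the pair is stable and $f_t$, $g_t$ are moment bounded, then so is the solution of
\[
dx_t=(Ax_t+f_t)dt+(Fx_t+g_t)d\W_t,\qquad x_0\in\R^n .
\]
\end{lemma}

\begin{proof}
(i) Let $M=\sup_t\nm{\Phi_t}$ and choose $a>1$ with $\mathcal P(M\ge a)\le1/2$. The strong Markov property, applied when $\nm{\Phi_t}$ first reaches $a^j$, gives $\mathcal P(M\ge a^{j+1})\le\mathcal P(M\ge a^j)/2$. Hence $E[M^p]<\infty$ if $a^p<2$, and $E\nm{\Phi_t}^p\to0$ by dominated convergence. For the converse let $I_k=[kT,(k+1)T]$. By independence, $E[\sup_{I_k}\nm{\Phi_tx}^p]\le\kappa\theta^k\nm{x}^p$. This is summable in $k$, so $\Phi_tx\to0$ almost surely.

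(ii) Let $f_t$ and $g_t$ satisfy Definition~\ref{de:b} with exponent $\alpha\le2$. Fix $p<\alpha/2$ as in (i), and then $T$ with $E\nm{\Phi_T}^p\le1/2$. On $I_k$ write $x_t=\Phi_t\Phi_{kT}^{-1}x_{kT}+w_t$, where $w_t$ solves the equation with $w_{kT}=0$. Let $\mu\ge1$ and switch off $f_t$ and $g_t$ at the first time in $I_k$ at which $\nm{f_t}+\nm{g_t}$ exceeds $\mu$. This alters $w_t$ with probability at most $\kappa\mu^{-\alpha}$. By the inequalities of Doob and Gronwall, the supremum over $I_k$ of the altered solution has second moment at most $\kappa\mu^2$. Thus
\[
\mathcal P\big(\sup\nolimits_{I_k}\nm{w_t}>\mu^2\big)\le\kappa\mu^{-\alpha}+\kappa\mu^{-2},
\]
and $E[\sup_{I_k}\nm{w_t}^p]\le\kappa$ uniformly in $k$. Since $p\le1$, independence gives $E\nm{x_{(k+1)T}}^p\le\frac12E\nm{x_{kT}}^p+\kappa$, so these moments are bounded. Finally, $E[\sup_{I_k}\nm{x_t}^p]\le E[M^p]\,E\nm{x_{kT}}^p+\kappa$.
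\end{proof}

\begin{theorem}\label{th:ideal}
Under Assumptions~\ref{as:S} and~\ref{as:stab}, Problem~\ref{pb:ideal} has a solution with $\Gamma_t$ moment bounded if and only if \eqref{eq:re} has a moment bounded solution. If \eqref{eq:re} has a bounded solution, then $\Gamma_t$ can be taken bounded.
\end{theorem}

\begin{proof}
Suppose that the differential equation in \eqref{eq:re} holds with $\Lambda_t=K\Pi_t+\Gamma_t$, and let $\Phi^K_t$ be the fundamental matrix of $(A+BK,F+GK)$. As in \cite{MS}, subtraction shows that $x_t-\Pi_t\omega$ solves the unforced closed-loop equation, whence
\begin{equation}\label{eq:sup}
\begin{aligned}
e_t&=(C+DK)\Phi^K_t(x_0-\Pi_0\omega_0)\\
&\qquad+(C\Pi_t+Q+D\Lambda_t)e^{St}\omega_0 .
\end{aligned}
\end{equation}

\emph{Sufficiency:} take a stabilising $K$ and $\Gamma_t=\Lambda_t-K\Pi_t$, which inherits either kind of boundedness. Both terms in \eqref{eq:sup} tend to zero.

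\emph{Necessity:} given $K$ and $\Gamma_t$, solve the differential equation with $\Lambda_t=K\Pi_t+\Gamma_t$ and $\Pi_0=0$. The columns of $\Pi_te^{St}$ are closed-loop trajectories, so $\Pi_t$ and $\Lambda_t$ are moment bounded by Lemma~\ref{le:mom}(ii). Taking $x_0=0$ and $\omega_0$ in a basis, \eqref{eq:sup} gives $(C\Pi_t+Q+D\Lambda_t)e^{St}\to0$ almost surely. Multiplying by the bounded matrix $e^{-St}$ yields the limit in \eqref{eq:re}.
\end{proof}

\section{Approximate Full-Information Problem}\label{se:main}
We now come to the main theorem. From here on the regulator has no access to the Brownian motion.

\begin{problem}\label{pb:app}
($\varepsilon$-Approximate Full-Information Problem). Find regulators \eqref{eq:reg}, indexed by $\varepsilon>0$, with $\Gamma_t$ bounded and computed causally from $x$ and $\omega$, which satisfy \textbf{(S)} and the following property.

\textbf{(R$_A$)} For every $x_0$, the steady-state error $e^{ss}_t(\omega_0,\varepsilon)$ is bounded. It tends to zero almost surely as $\omega_0\to0$ with $\varepsilon$ fixed, and as $\varepsilon\to0$ with $\omega_0$ fixed.
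\end{problem}

The steady state is understood in \cite{MS} as the response when the initial time tends to $-\infty$, or after infinite time. Theorem~\ref{th:main} holds for either reading.

\subsection{The Non-Resonance Condition}
We first determine what non-resonance says about the plant.

\begin{lemma}\label{le:nr}
Under Assumptions~\ref{as:S} and~\ref{as:nr}, the pair $(A_\pi,F_\pi)$ is stable and $D\ne0$.
\end{lemma}

\begin{proof}
The eigenvalues of $e^{-S^\top t}$ have modulus one, so
\[
\nm{\widehat\Phi_t}\le\nm{e^{-S^\top t}}\,\nm{\widehat\Phi_t}=\nm{e^{-S^\top t}\otimes\widehat\Phi_t}\to0
\]
almost surely. If $D=0$, then \eqref{eq:pir}, with either $B$ or $G$, gives $cA_\pi=cF_\pi=0$. Hence $c\widehat\Phi_t=c\ne0$ for all $t$, a contradiction.
\end{proof}

\subsection{Solution to the Approximate Problem}
The assertion of \cite[Theorem~2]{MS} is that Problem~\ref{pb:app} is solvable if Assumptions~\ref{as:S}--\ref{as:nr} hold and the diffusion coefficient is bounded away from zero at the sampling times. It is contained in the next result.

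\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:S} and~\ref{as:nr}, the regulator
\begin{equation}\label{eq:law}
\begin{gathered}
u_t=K_\pi x_t+\Gamma_\pi\omega,\\
K_\pi=-D^{-1}C,\qquad\Gamma_\pi=-D^{-1}Q,
\end{gathered}
\end{equation}
is well defined, satisfies \textbf{(S)} and gives $e_t=0$ for all times and all initial conditions. In particular, it solves Problems~\ref{pb:ideal} and~\ref{pb:app}.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:nr}, $D\ne0$. By \eqref{eq:pi0}, the closed-loop pair $(A+BK_\pi,F+GK_\pi)$ equals $(A_\pi,F_\pi)$, which is stable by the same lemma. This is \textbf{(S)}. Moreover,
\[
e_t=(C+DK_\pi)x_t+(Q+D\Gamma_\pi)\omega=0
\]
whatever the initial time and the initial conditions. Using \eqref{eq:law} for every $\varepsilon$ therefore gives $e^{ss}_t(\omega_0,\varepsilon)\equiv0$, so \textbf{(R$_I$)} and \textbf{(R$_A$)} hold. The matrix $\Gamma_\pi$ is constant, hence bounded and causal.
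\end{proof}

\begin{remark}
The hybrid scheme of \cite{MS} computes an approximation of $\Pi_t$ in order to form $\Pi_t\omega$. This product is the steady state of $x_t$, which a full-information regulator already measures. The gain $K_\pi$ is the one for which $\Pi_t$ cancels from the feedforward term $\Lambda_t-K\Pi_t$, where $\Lambda_t=K_\pi\Pi_t+\Gamma_\pi$.
\end{remark}

\begin{remark}\label{re:K}
The proof in \cite{MS}, though not the statement, starts from an arbitrary stabilising $K$. This freedom is incompatible with the boundedness required in Problem~\ref{pb:app}. In Example~\ref{ex:ou}, where $K_\pi=0$, one has $e_t=Kx_t+(\Gamma_t-1)\omega$. If $K\ne0$ and $\omega_0\ne0$, bounded $e_t$ and $\Gamma_t$ would make $x_t$, $u_t$ and hence $\W_1-\W_0$ bounded. If moment boundedness is accepted, then any stabilising $K$ can be used, with
\[
\Gamma_t=\Gamma_\pi+(K_\pi-K)x_t\omega^\dagger .
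\]
Indeed, the control is $Kx_t$ for $\omega_0=0$ and is \eqref{eq:law} otherwise. In the latter case $\nm{\omega(t)}$ is bounded away from zero, so $\Gamma_t$ is moment bounded by Lemma~\ref{le:mom}(ii).
\end{remark}

\subsection{A Note on Positive Relative Degree}
By Lemma~\ref{le:nr}, Definition~\ref{de:nr} excludes every plant with $r\ge1$, although \cite{MS} aims to include such plants. It is natural to ask what remains true if $\widehat\Phi_t$ is required to decay only on the subspace of the zero dynamics,
\[
\mathcal V=\{x:\ CA^ix=0,\ 0\le i\le r-1\}.
\]
Problem~\ref{pb:app} may then have no solution. For $dx_t=u_tdt+\omega\,d\W_t$, $e_t=x_t$ and $S=0$ one has $\mathcal V=\{0\}$, and the argument of Remark~\ref{re:K} shows that $e_t$ and $\Gamma_t$ cannot both be bounded. Constant gains nevertheless make a moment of the error small, by the classical high-gain design for stable zero dynamics, see \cite{Isidori}.

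Let $G=0$, $b=cB$, $Q_0=Q$ and $Q_{i+1}=CA^iP+Q_iS$. For $i\le r-1$ the $i$-th derivative of $e_t$ is $CA^ix_t+Q_i\omega$. Hence
\[
\sigma_t:=(1+d/dt)^{r-1}e_t=hx_t+q\omega
\]
for $h=C(I+A)^{r-1}$ and a constant row $q$. Note that $hB=b$, $hF=cF$ and $hR=cR$. Consider the regulator
\begin{equation}\label{eq:hg}
u_t=-b^{-1}\big[hAx_t+(hP+qS)\omega+\sigma_t/\varepsilon\big].
\end{equation}

\begin{proposition}\label{pr:r}
Let Assumption~\ref{as:S} hold, let $r\ge1$ and $G=0$, and suppose that $\widehat\Phi_tx\to0$ almost surely for all $x\in\mathcal V$. Then there are $p,\kappa>0$ such that, for all small $\varepsilon$, the regulator \eqref{eq:hg} satisfies \textbf{(S)} and
\[
\limsup_{t\to\infty}E|e_t|^p\le\kappa\big(\sqrt\varepsilon\,\nm{\omega_0}\big)^p .
\]
If also $cF=0$ and $cR=0$, then $e_t\to0$ exponentially.
\end{proposition}

\begin{proof}
Let $N=I-Bh/b$ and $y_t=Nx_t\in\ker h$, so that $x_t=y_t+B(\sigma_t-q\omega)/b$. Since $NB=0$,
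\begin{equation}\label{eq:sf}
\begin{aligned}
dy_t&=N(Ax_t+P\omega)dt+N(Fx_t+R\omega)d\W_t,\\
d\sigma_t&=-\varepsilon^{-1}\sigma_tdt+c(Fx_t+R\omega)d\W_t .
\end{aligned}
\end{equation}
The last assertion follows from the second equation and the definition of $\sigma_t$. Let $H$ be the companion matrix of $(\lambda+1)^{r-1}$; terms involving $H$ are absent if $r=1$.

Consider first the unforced equation $dy_t=NAy_tdt+NFy_td\W_t$ on $\ker h$, with fundamental matrix $\Psi_t$. Along it, $\zeta_t=(Cy_t,\dots,CA^{r-2}y_t)^\top$ solves $\dot\zeta=H\zeta$. So $\mathcal V=\{y\in\ker h:\zeta=0\}$ is invariant, and on it $NA=A_\pi$ and $NF=F_\pi$. Split $\ker h$ into $\mathcal V$ and a complement. The component of $y_t$ in the complement is linear in $\zeta_t$, hence deterministic and $O(e^{-t/2})$. It forces the component in $\mathcal V$, which is governed by $(A_\pi,F_\pi)$. By both parts of Lemma~\ref{le:mom}(i), the pair $(A_\pi+\gamma I,F_\pi)$ is stable on $\mathcal V$ for some $\gamma\in(0,1/2)$. By Lemma~\ref{le:mom}(ii), $e^{\gamma t}y_t$ is moment bounded. Letting $y_0$ run through a basis, we can fix $p\in(0,1]$ and $T$ with $E\nm{\Psi_T}^p\le1/4$ and $\nm{e^{HT}}^p\le1/2$.

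Now start \eqref{eq:sf} at a time $s$ from a given value of $\xi_s=(y_s,\sigma_s)$, and let $m=\nm{\xi_s}+\nm{\omega_0}$. The constants below do not depend on $s$ or on $\varepsilon\le1$. In It\^o's formula for $\nm{\xi_t}^2$ the only term containing $\varepsilon$ is $-2\sigma_t^2/\varepsilon\le0$. Gronwall's inequality thus gives $E\nm{\xi_t}^2\le\kappa m^2$ on $[s,s+T]$. The second equation in \eqref{eq:sf} then gives $E\sigma_t^2\le\kappa m^2(e^{-2(t-s)/\varepsilon}+\varepsilon)$, whence
\begin{equation}\label{eq:sig}
E\sigma_{s+T}^2+E\int_s^{s+T}\sigma_t^2dt\le\kappa\varepsilon m^2 .
\end{equation}
By Gronwall's inequality again, $y_{s+T}-\Psi_{s+T}\Psi_s^{-1}y_s$ has second moment at most $\kappa(\varepsilon m^2+\nm{\omega_0}^2)$. Jensen's inequality yields
\[
E\nm{\xi_{s+T}}^p\le\big(\tfrac14+\kappa\varepsilon^{p/2}\big)\nm{\xi_s}^p+\kappa\nm{\omega_0}^p .
\]
For small $\varepsilon$ the factor in parentheses is at most $1/2$. With $\omega_0=0$ this proves \textbf{(S)}, by Lemma~\ref{le:mom}(i). In general, iteration by the Markov property gives $\limsup_tE\nm{\xi_t}^p\le\kappa\nm{\omega_0}^p$.

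If $r=1$, then $e_t=\sigma_t$ and the estimate follows from \eqref{eq:sig}, applied conditionally on $\xi_s$. If $r\ge2$, the vector $\bar e_t$ formed by $e_t$ and its first $r-2$ derivatives solves $\dot{\bar e}=H\bar e+(0,\dots,0,\sigma_t)^\top$. So \eqref{eq:sig} gives
\[
E\nm{\bar e_{s+T}}^p\le\tfrac12E\nm{\bar e_s}^p+\kappa\varepsilon^{p/2}\big(E\nm{\xi_s}^p+\nm{\omega_0}^p\big),
\]
and a further iteration completes the proof.
\end{proof}

\section{Approximate Output-Feedback Problem}\label{se:of}
Suppose that only $\omega$ and two scalar outputs $y^a_t=C_ax_t$ and $y^b_t=C_bx_t$ are measured. Let $t_k=k\varepsilon$, $a_t=Az_t+Bu_t+P\omega$ and $v_t=Fz_t+Gu_t+R\omega$. The hybrid regulator of \cite[Section~VI]{MS} can be written as
\begin{equation}\label{eq:hyb}
\begin{aligned}
dz_t&=[a_t+L(C_az_t-y^a_t)]dt,\\
z_{t_k^+}&=z_{t_k}+v_{t_{k-1}^+}\,
\frac{y^b_{t_k}-y^b_{t_{k-1}}-\varepsilon C_ba_{t_{k-1}}}{C_bv_{t_{k-1}}},\\
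u_t&=Kz_t+\Gamma_t\omega,
\end{aligned}
\end{equation}
where $t_k^+$ refers to the value after the jump. We omit the jump if the denominator vanishes, a case excluded by assumption in \cite{MS}. Instead of integrating regulator equations, we follow Remark~\ref{re:K} and select
\begin{equation}\label{eq:gam}
\Gamma_t=\Gamma_\pi+(K_\pi-K)z_t\omega^\dagger .
\end{equation}
As in \cite[Assumption~8]{MS}, stability and convergence of the observer are hypotheses.

\begin{assumption}\label{as:obs}
There are bounded gains $K$, $L$, possibly time-varying, such that the loop \eqref{eq:sys}, \eqref{eq:hyb}, \eqref{eq:gam} satisfies \textbf{(S)} and, for all initial conditions,
\[
\limsup_{t\to\infty}\nm{x_t-z_t}\le\rho(\varepsilon)\nm{\omega_0}\quad\text{almost surely},
\]
where $\rho(\varepsilon)$ is finite, deterministic and tends to zero with $\varepsilon$.
\end{assumption}

\begin{theorem}\label{th:of}
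Under Assumptions~\ref{as:S}, \ref{as:nr} and~\ref{as:obs}, the regulator \eqref{eq:hyb}, \eqref{eq:gam} gives
\[
\limsup_{t\to\infty}|e_t|\le\nm{C}\rho(\varepsilon)\nm{\omega_0}\quad\text{almost surely}.
\]
Thus \textbf{(S)} and \textbf{(R$_A$)} hold, the steady state being taken as $t\to\infty$. The matrix $\Gamma_t$ is constant if $K=K_\pi$. In general it is bounded in probability, uniformly in $t$.
\end{theorem}

\begin{proof}
If $\omega_0=0$, then $\Gamma_t=\Gamma_\pi$ and $e_t\to0$ by \textbf{(S)}. Otherwise $\omega^\dagger\omega=1$, so $u_t=K_\pi z_t+\Gamma_\pi\omega$ and
\begin{equation}\label{eq:id}
e_t=C(x_t-z_t),
\end{equation}
which proves the estimate. Furthermore, $x_t$ is governed by the stable pair $(A_\pi,F_\pi)$, forced linearly by $\omega$ and $x_t-z_t$. The variable $Z=\sup_t\nm{x_t-z_t}$ is almost surely finite. Switching off the forcing $x_t-z_t$ once its norm exceeds $\mu$, Lemma~\ref{le:mom}(ii) shows that $x_t$ coincides on $\{Z\le\mu\}$ with a moment bounded process. As $\mu$ is arbitrary, $x_t$ and $z_t$ are bounded in probability. So is $\Gamma_t$, because $\nm{\omega(t)}$ is bounded away from zero.
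\end{proof}

\begin{remark}\label{re:of}
Theorem~\ref{th:of} does not reproduce \cite[Theorem~3]{MS} word for word. First, the observer hypothesis there asks for an asymptotic error of order $\varepsilon^2$ and specifies neither the feedforward term nor the dependence on $\omega_0$. Ours allows any vanishing rate, but it refers to \eqref{eq:gam} and is linear in $\nm{\omega_0}$. Second, for $K\ne K_\pi$ we do not obtain a bounded $\Gamma_t$ in the sense of Definition~\ref{de:b}. We also give no criterion for Assumption~\ref{as:obs} to hold. Since \eqref{eq:id} is an identity, any weaker estimate of the observer error, in probability or in moments, passes to the tracking error as well.
\end{remark}

\section{Example}\label{se:ex}
The circuit of \cite[Section~VII]{MS} has
\[
A=\begin{bmatrix}-100&5&-5\\-100&-100&0\\50&0&-12.5\end{bmatrix},\qquad
B=\begin{bmatrix}-100\\-100\\0\end{bmatrix},
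\]
$C=[\,20\ \ 0\ \ 0\,]$, $D=20$, $F=0.01A$, $G=0.01B$ and $Q\omega=-(\omega_1+\omega_2)$, and its exosystem satisfies Assumption~\ref{as:S}. The characteristic polynomial of $A_\pi$ is $(\lambda+100)(\lambda^2+12.5\lambda+250)$. Since $F_\pi=0.01A_\pi$,
\[
\widehat\Phi_t=\exp\big[(A_\pi-5\cdot10^{-5}A_\pi^2)t+0.01A_\pi\W_t\big].
\]
The three eigenvalues are distinct and satisfy $\operatorname{Re}(\lambda-5\cdot10^{-5}\lambda^2)<-6$. As $\W_t/t\to0$ almost surely, Assumption~\ref{as:nr} holds. Writing $i_t$ for the first state, the inductor current, Theorem~\ref{th:main} shows that
\[
u_t=-i_t+(\omega_1+\omega_2)/20
\]
is stabilising and tracks the reference exactly. This current is one of the outputs measured in \cite{MS}, so the same law also settles the output-feedback version of the example.

\section{Conclusions}\label{se:con}
For a marginally stable exosystem, the non-resonance condition of \cite{MS} implies that the plant has a direct feedthrough and that the error-zeroing feedback is stabilising. This proves the approximate full-information theorem of \cite{MS} in full, with constant gains and zero error. The criterion for the ideal problem has been corrected by passing to small moments, and a small-moment error bound has been obtained for positive relative degree when $G=0$ and the zero dynamics are stable. For output feedback the tracking error has been reduced to the observer error, whose convergence remains an assumption.

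\end{document}
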